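# A SHORT PROOF OF THE EXPRESSIVE POWER THEOREM FOR TENSOR-TRAIN NETWORKS WITH EQUAL TT-CORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Tensor-Train network with equal TT-cores is a recurrent network that applies the same bilinear map at every inner step. For almost all weights, a shallow network computing the same function must be exponentially wide. The existing proof builds a network that alternates between storing and comparing its inputs, and analyses it by induction. We replace this construction by the tensor whose entry is 2 raised to the number of equal neighbouring indices. One of its matricizations is a Kronecker power with rescaled rows and columns, so its rank can be read off directly. The argument also improves the lower bound from $\min\{n,r-1\}^{d/2}$ to $\min\{n,r\}^{d/2}$, the value conjectured by Khrulkov, Novikov and Oseledets.

## 1 INTRODUCTION

One explanation for the success of deep networks is that shallow networks cannot imitate them at a reasonable size. For networks built from sums and products, this becomes a question about ranks of tensors.

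In 2016, Cohen et al. (2016) proved such a separation for convolutional networks. They bounded the width of a shallow network from below by the rank of a matrix, and used one choice of weights to control this rank for almost all weights. We follow the same strategy.

In 2018, Khrulkov et al. (2018) treated recurrent networks whose layers have independent weights. For even depth $d$, mode size $n$ and hidden dimension $r$, they obtained the lower bound $\min\{n,r\}^{d/2}$. Their Hypothesis 1 asserts that this bound persists when the inner layers are equal.

Later, Anonymous (n.d., Theorem 2) proved the bound $\min\{n,r-1\}^{d/2}$ for equal inner layers. That proof, the only earlier one known to us, reproduces the example of Khrulkov et al. with a single inner core. The core is defined by three cases and spends one hidden coordinate on tracking the parity of the position. An inductive lemma then determines which sequences of hidden indices contribute.

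**Relevance.** Weight sharing is what allows a recurrent network to read sequences of any length, so it is useful to know that it costs nothing in this lower bound. For $n=r=2$, the earlier bound for equal cores is $1$, whereas the conjectured bound is $2^{d/2}$.

**Scientific novelty.** We change both the example and the matricization. The parity coordinate, the three-case core and the inductive lemma all disappear, and we obtain the conjectured bound (Theorem 2). In their place we use only the fact that a Kronecker power of an invertible matrix is invertible.

The ingredients have precedents in physics. Our example is the Boltzmann weight of the one-dimensional model of Potts (1952), written in its usual Tensor-Train form. The cluster states of Briegel & Raussendorf (2001), generalized to larger alphabets by Zhou et al. (2003), are also products of nearest-neighbour factors. The binary cluster state on a path has CP-rank $2^{\lfloor d/2\rfloor}$, as certified by a matricization (Hein et al., 2004), so it could serve as the example when $\min\{n,r\}=2$. It is standard in that literature that interactions within one side of a bipartition do not affect the rank. Florido-Llinàs et al. (2024, Lemma 1 and Proposition 1) send blocks of sites alternately to the two sides of a matricization, for periodic chains whose blocks satisfy an injectivity assumption. Our contribution is to combine such ideas into a short proof of the Hypothesis. None of these results is used in the proof.

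## 2 MAIN RESULT

Subsections 2.1–2.3 fix the notation and the setting. The theorem and its proof are in Subsection 2.4. We write $[n]=\{1,\ldots,n\}$, and $[i=j]$ equals $1$ if $i=j$ and $0$ otherwise.

### 2.1 Definition of the hypotheses space

Fix real-valued feature functions $f_1,f_2,\ldots$. Following Cohen et al. (2016), a tensor $\mathbf X\in\mathbb R^{n_1\times\cdots\times n_d}$ assigns to an input sequence the score

$$h(\boldsymbol x_1,\ldots,\boldsymbol x_d)=\sum_{i_1,\ldots,i_d}\mathbf X^{i_1\ldots i_d}\,f_{i_1}(\boldsymbol x_1)\cdots f_{i_d}(\boldsymbol x_d). \tag{1}$$

Each way of decomposing $\mathbf X$ gives a network that evaluates $h$.

### 2.2 Tensor decompositions reminder

The *CP-rank* $\operatorname{rank}_{CP}\mathbf X$ is the least $R$ for which there are vectors $\boldsymbol v_{j,\alpha}\in\mathbb R^{n_j}$ with

$$\mathbf X^{i_1\ldots i_d}=\sum_{\alpha=1}^{R}\boldsymbol v_{1,\alpha}^{i_1}\cdots\boldsymbol v_{d,\alpha}^{i_d}. \tag{2}$$

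A *Tensor-Train decomposition* (Oseledets, 2011) with hidden dimension $r$ is an expression

$$\mathbf X^{i_1\ldots i_d}=\sum_{\alpha_1,\ldots,\alpha_{d-1}\in[r]}\mathbf G_1^{i_1\alpha_1}\,\mathbf G_2^{\alpha_1i_2\alpha_2}\cdots\mathbf G_d^{\alpha_{d-1}i_d}. \tag{3}$$

The arrays $\mathbf G_1,\ldots,\mathbf G_d$ are its *TT-cores*.

### 2.3 Connection between Tensor-Train decomposition and RNNs

Substituting (2) into (1) gives a shallow network of width $R$. Substituting (3) gives a recurrent network with hidden state in $\mathbb R^r$, whose $j$-th layer has weights $\mathbf G_j$. A lower bound on the CP-rank of (3) is therefore a lower bound on the width of a shallow network with the same coefficient tensor. We recall the result for independent layers, for comparison only.

**Theorem 1** (Khrulkov et al., 2018). *Let $d$ be even and let all mode sizes equal $n$. Then almost every tensor of the form (3) has CP-rank at least $\min\{n,r\}^{d/2}$.*

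### 2.4 Tensor-Train networks with equal TT-cores

Let $\mathbb M^{eq}_{\boldsymbol n,\boldsymbol r}$ be the set of tensors (3) with

$$\mathbf G_1=\mathbf G_{first}\in\mathbb R^{n_{first}\times r},\qquad \mathbf G_2=\cdots=\mathbf G_{d-1}=\mathbf G_{inner}\in\mathbb R^{r\times n_{inner}\times r},\qquad \mathbf G_d=\mathbf G_{last}\in\mathbb R^{r\times n_{last}},$$

and put $n=\min\{n_{first},n_{inner},n_{last}\}$. For a subset $\mathbb B$ of this set, $\mu(\mathbb B)=0$ means that the triples of cores producing a tensor in $\mathbb B$ have Lebesgue measure zero. Remark 2 covers the alternative convention, in which $\mu$ is the volume on $\mathbb M^{eq}_{\boldsymbol n,\boldsymbol r}$ itself.

**Theorem 2.** *Let $d=2k$ and $q=\min\{n,r\}$. Then the set*

$$\mathbb B=\left\{\mathbf X\in\mathbb M^{eq}_{\boldsymbol n,\boldsymbol r}:\ \operatorname{rank}_{CP}\mathbf X<q^{k}\right\}$$

*satisfies $\mu(\mathbb B)=0$.*

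Replacing $q$ by $\min\{n,r-1\}$ can only shrink $\mathbb B$, so this contains the theorem of Anonymous (n.d.).

*Proof.* To a tensor $\mathbf X$ associate the $q^k\times q^k$ matrix

$$M_{a,b}=\mathbf X^{\,a_1b_1\;b_2a_2\;a_3b_3\;b_4a_4\;\ldots},\qquad a,b\in[q]^k,$$

in which every second pair of indices is written in reverse order. Each summand of (2) contributes to $M_{a,b}$ a function of $a$ times a function of $b$. Hence $\operatorname{rank}M\leqslant\operatorname{rank}_{CP}\mathbf X$, and $\det M=0$ on $\mathbb B$. Now $\det M$ is a polynomial in the entries of the three cores, and the zero set of a nonzero polynomial has Lebesgue measure zero. So it suffices to give one triple of cores for which $M$ is invertible.

Put $w(i,j)=1+[i=j]$ and take

$$\mathbf G_{first}^{i\beta}=[i=\beta],\qquad \mathbf G_{inner}^{\alpha i\beta}=w(\alpha,i)\,[i=\beta],\qquad \mathbf G_{last}^{\alpha i}=w(\alpha,i).$$

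For $i_1,\ldots,i_d\in[q]\subseteq[r]$, the brackets leave only the term of (3) with $\alpha_j=i_j$ for all $j$, so

$$\mathbf X^{i_1\ldots i_d}=w(i_1,i_2)\,w(i_2,i_3)\cdots w(i_{d-1},i_d). \tag{4}$$

Substituting the sequence $a_1b_1\,b_2a_2\,a_3b_3\ldots$ and using the symmetry of $w$, we get

$$M_{a,b}=\underbrace{w(a_2,a_3)\,w(a_4,a_5)\cdots}_{\text{depends only on }a}\ \cdot\ \prod_{j=1}^k w(a_j,b_j)\ \cdot\ \underbrace{w(b_1,b_2)\,w(b_3,b_4)\cdots}_{\text{depends only on }b},$$

where empty products equal $1$. In matrix form,

$$M=D\,(I+J)^{\otimes k}\,D', \tag{5}$$

where $D$ and $D'$ are diagonal with positive diagonal entries, and $I$ and $J$ are the $q\times q$ identity and all-ones matrices. The matrix $I+J$ is positive definite, so all three factors in (5) are invertible. $\square$

**Remark 1** (why one core is enough). The earlier proofs use the tensor $[i_1=i_2][i_3=i_4]\cdots[i_{d-1}=i_d]$. This is a chain like (4) whose links alternate as $I,J,I,J,\ldots,I$, and the parity coordinate serves to produce the alternation. With our ordering of the indices, it is enough that the odd links are invertible and that the even links have no zero entries. The matrix $I+J$ has both properties, so the links need not alternate.

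**Remark 2** (the choice of measure). The same example gives $\mu(\mathbb B)=0$ when $\mu$ is the $\delta$-dimensional volume (Hausdorff measure), where $\delta=\dim\mathbb M^{eq}_{\boldsymbol n,\boldsymbol r}$. As in the earlier proofs, this is a matter of standard dimension theory (Bochnak et al., 1998, Chapter 2). Being a polynomial image of a Euclidean space, $\mathbb M^{eq}_{\boldsymbol n,\boldsymbol r}$ is semialgebraic, and its Zariski closure $V$ is irreducible of dimension $\delta$. By (5), $V\cap\{\det M=0\}$ is a proper algebraic subset of $V$. It is therefore a finite union of manifolds of dimension less than $\delta$, and it contains $\mathbb B$.

## 3 NUMERICAL EXAMPLE

The case $n=r=2$, $d=4$ of (5) can be checked by hand. Here $M_{a,b}$ is $2$ raised to the number of equal neighbours in the word $a_1b_1b_2a_2$. Listing rows and columns in the order $11,12,21,22$ gives

$$M=\begin{pmatrix}8&2&2&2\\4&4&1&4\\4&1&4&4\\2&2&2&8\end{pmatrix}=\begin{pmatrix}2&1\\1&2\end{pmatrix}^{\otimes2}\operatorname{diag}(2,1,1,2),\qquad \det M=3^4\cdot4=324.$$

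Thus almost every tensor of this format with equal inner cores has CP-rank at least $4$.

## REFERENCES

Anonymous. Expressive power of Tensor-Train networks with equal TT-cores. Manuscript under double-blind review, n.d.

Jacek Bochnak, Michel Coste, and Marie-Françoise Roy. *Real Algebraic Geometry*. Springer, 1998.

Hans J. Briegel and Robert Raussendorf. Persistent entanglement in arrays of interacting particles. *Physical Review Letters*, 86:910–913, 2001.

Nadav Cohen, Or Sharir, and Amnon Shashua. On the expressive power of deep learning: A tensor analysis. In *Conference on Learning Theory*, pp. 698–728, 2016.

Marta Florido-Llinàs, Álvaro M. Alhambra, Rahul Trivedi, Norbert Schuch, David Pérez-García, and J. Ignacio Cirac. The product structure of MPS-under-permutations. arXiv:2410.19541, 2024.

M. Hein, J. Eisert, and H. J. Briegel. Multi-party entanglement in graph states. *Physical Review A*, 69:062311, 2004. arXiv:quant-ph/0307130.

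Valentin Khrulkov, Alexander Novikov, and Ivan Oseledets. Expressive power of recurrent neural networks. In *International Conference on Learning Representations*, 2018. arXiv:1711.00811.

I. V. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33(5):2295–2317, 2011.

R. B. Potts. Some generalized order-disorder transformations. *Proceedings of the Cambridge Philosophical Society*, 48(1):106–109, 1952.

D. L. Zhou, B. Zeng, Z. Xu, and C. P. Sun. Quantum computation based on $d$-level cluster state. *Physical Review A*, 68:062303, 2003.
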